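# A Direct Proof of Practical Fixed-Time Nash Equilibrium Seeking in Potential and Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the semi-global practical fixed-time convergence theorems of Poveda, Krstić and Başar for model-free Nash equilibrium seeking. The setting is theirs: the players communicate over a fixed, connected, undirected graph, and the game either is strongly monotone or has a potential with a unique minimizer that satisfies the Polyak–Łojasiewicz inequality. The costs and the pseudo-gradient are continuously differentiable, as the original proof also requires. One estimate for a linear filter and one scalar comparison replace the general averaging, singular perturbation and robustness theorems used before. The same argument covers both classes of games and gives a smaller bound on the settling time.

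## I. Introduction

A player in a non-cooperative game can often measure its own cost without having a formula for it. Sinusoidal probing allows such players to approach a Nash equilibrium [2]. Poveda, Krstić and Başar [1] combined probing with a consensus filter and a non-Lipschitz update law. For potential games with a Polyak–Łojasiewicz inequality, and for strongly monotone games, they proved that suitably tuned players reach any given neighborhood of the equilibrium, from any given bounded set, within a time that depends on neither set.

Their proof, like that of the single-agent result [3], passes through four auxiliary systems: an average system, its nominal version, a boundary layer system and a reduced system. Polyakov's criterion [4] gives fixed-time stability of the last one. Three general results for non-Lipschitz systems, on singular perturbations [5] and on robustness and averaging [6], carry the bound back to the algorithm. They are applied with the filter state constrained to a ball, and a further argument removes that constraint. Later work treats time-varying networks [7], which are not considered here. It also provides Lyapunov tools for interconnections of fixed-time stable subsystems [8], [9], whereas the filter of [1] is only exponentially stable and has an oscillating input.

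In this paper we prove both theorems of [1] by working directly on the trajectories of the algorithm. Two observations make this possible. First, the probing signals enter only through a *linear* filter, so a single change of variables handles all three small parameters without touching the non-Lipschitz term. Second, the speed prescribed by the update law increases strictly with the size of the pseudo-gradient. A trajectory that lags behind the desired bound therefore has speed to spare, and this absorbs the filter error using continuity alone. Beyond calculus, we use only variation of constants and the existence and continuation of solutions of continuous differential equations.

The individual devices are classical. The change of variables is the near-identity transformation of averaging theory [10, Ch. 10]. Our Lyapunov functions are rescaled roots of those in [1], whose approach follows [3], [11]. The quadratic growth of Polyak–Łojasiewicz functions, reproved in Lemma 2, is known [12], and the argument we use for it is Ekeland's (see [13]). The exact settling-time integral is taken from [14]. Our contribution is their combination into a direct proof.

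Section II fixes notation, and Section III states the dynamics and the theorems. Section IV contains the proof. Section V evaluates the settling times, and Section VI concludes.

## II. Notation and Definitions

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\mathbf 1_N$ for the vector of ones, and $\mathcal JG$ for the Jacobian of a map $G$. A function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ belongs to $\mathcal{KL}$ if $\beta(r,t)$ is nondecreasing in $r$, nonincreasing in $t$, and tends to zero as $r\to0^+$ and as $t\to\infty$. It belongs to $\mathcal{KL}_{\mathcal T}$ if, in addition, each $\beta(r,\cdot)$ vanishes after a finite time. It has the *fixed-time convergence property* if one such time works for all $r$.

A solution is *complete* if it is defined on $[0,\infty)$. A differential equation with a continuous, everywhere defined right-hand side has a maximal solution from every initial state, and a maximal solution that stays in a compact set is complete. Uniqueness of solutions is never used.

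## III. Fixed-Time Nash Equilibrium Seeking Dynamics

Player $i\in\{1,\dots,N\}$ chooses $u_i\in\mathbb R$ and has cost $J_i:\mathbb R^N\to\mathbb R$. The pseudo-gradient $G$ has components $G_i:=\partial J_i/\partial u_i$.

*Throughout, the costs $J_i$ and the map $G$ are $\mathcal C^1$.* This holds, for instance, for $\mathcal C^2$ costs. Regularity of the costs is left implicit in [1], whose proof expands each $J_i$ with a quadratic remainder and, for strongly monotone games, uses the Jacobian of $G$.

**Assumption 1.** The players communicate over a fixed, connected, undirected graph, with neighbor sets $\mathcal N_i$ and Laplacian $L$. □

### A. Nash Equilibrium Seeking Dynamics

In the fixed-time Nash equilibrium seeking (FxTNES) dynamics of [1], player $i$ keeps a nominal action $\hat u_i$ and an estimate $x_i=(x_{i1},\dots,x_{iN})$ of $G$:

$$
\begin{aligned}
u_i&=\hat u_i+a_i\hat\mu_i,\qquad y_i:=\frac{2}{a_i}J_i(u)\hat\mu_i,\\
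\dot{\hat u}_i&=-k\,x_{ii}\left(|x_i|^{-\alpha_1}+|x_i|^{-\alpha_2}\right),\\
\varepsilon_1\dot x_{ij}&=\sum_{l\in\mathcal N_i}(x_{lj}-x_{ij})+b_{ij}(y_i-x_{ij}).
\end{aligned}\tag{1}
$$

Here $k>0$, $b_{ij}$ is the Kronecker delta, and $\dot{\hat u}_i:=0$ when $x_i=0$. The amplitudes are $a_i=\rho_i a$ with fixed $\rho_i\in(0,1]$, which includes the case of a common amplitude $a$.

The exponents are $\alpha_j=(q_j-2)/(q_j-1)$. The pair $(q_1,q_2)$ is *admissible* if $1<q_2<2<q_1$, so that $\alpha_2<0<\alpha_1<1$.

The signal $\hat\mu_i$ is the first coordinate of a harmonic oscillator on the unit circle. Explicitly,

$$
\hat\mu_i(t)=m_i(t/\varepsilon_2),\qquad m_i(s):=\cos(2\pi\tilde\kappa_i s+\psi_i),\tag{2}
$$

where the arbitrary phase $\psi_i$ encodes the initial state of the oscillator.

**Assumption 2.** The frequencies $\tilde\kappa_i$ are distinct positive rational numbers. □

The further condition $\tilde\kappa_i\ne2\tilde\kappa_j$ of [1] is not needed. We measure the three small positive parameters by the single number

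$$
\eta:=\max\left\{\varepsilon_1,\ a,\ \frac{\varepsilon_2}{a\varepsilon_1}\right\}.
$$

With $\kappa>0$ the constant of Assumption 4 or 5 below, define

$$
\phi(s):=k\left(s^{1-\alpha_1}+s^{1-\alpha_2}\right),\qquad T^*:=\frac1\kappa\int_0^\infty\frac{ds}{\phi(s)}.\tag{3}
$$

The function $\phi$ is continuous and strictly increasing on $[0,\infty)$, with $\phi(0)=0$. Split the integral at any $c>0$, keeping only the first term of $\phi$ on $(0,c)$ and only the second on $(c,\infty)$. This gives

$$
T^*<T(c):=\frac{1}{k\kappa}\left(\frac{c^{\alpha_1}}{\alpha_1}-\frac{c^{\alpha_2}}{\alpha_2}\right)<\infty.\tag{4}
$$

In this notation, the settling times of [1] for potential and strongly monotone games are

$$
T_P^*=T\big(2^{3/4}\kappa^{1/2}\big),\qquad T_S^*=4\,T\big(2^{-1/2}\big).
$$

Both exceed $T^*$. All three times are proportional to $1/k$, so any one of them can be given a prescribed value by the choice of $k$.

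### B. FxTNES in Potential Games

**Assumption 3.** There is a function $P$ with $\nabla P=G$. The map $G$ has exactly one zero $u^*$, and $u^*$ minimizes $P$. □

**Assumption 4.** For some $\kappa>0$, we have $2\kappa\,(P(v)-P(u^*))\le|G(v)|^2$ for all $v\in\mathbb R^N$. □

**Theorem 1.** Let the $J_i$ and $G$ be $\mathcal C^1$, and let Assumptions 1–4 hold. For every admissible $(q_1,q_2)$ and every $k>0$, there is $\beta\in\mathcal{KL}_{\mathcal T}$ with the following properties.

1. For all $\delta>\nu>0$ there is $\eta^*>0$ such that, if $\eta<\eta^*$, every maximal solution of (1)–(2) with $|\hat u(0)-u^*|\le\delta$, $\max_i|x_i(0)|\le\delta$ and arbitrary phases is complete and satisfies
$$
|u(t)-u^*|\le\beta(|\hat u(0)-u^*|,t)+\nu\qquad\text{for all }t\ge0.\tag{5}
$$
2. $\beta(r,t)=0$ for all $r\ge0$ and $t\ge T^*$, and in particular for $t\ge T_P^*$. □

### C. FxTNES in Strongly Monotone Games

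**Assumption 5.** The game has a Nash equilibrium $u^*$, and for some $\kappa>0$ we have $(v-w)^\top(G(v)-G(w))\ge\kappa|v-w|^2$ for all $v,w\in\mathbb R^N$. □

**Theorem 2.** Let the $J_i$ and $G$ be $\mathcal C^1$, and let Assumptions 1, 2 and 5 hold. Then the conclusions of Theorem 1 hold for every admissible $(q_1,q_2)$ and every $k>0$, with $T_S^*$ in place of $T_P^*$. □

**Remark 1.** In [1, Thms. 1 and 2] the parameters are chosen in turn: $\varepsilon_1<\varepsilon_1^*$, then $a<a^*$, then $\varepsilon_2<\varepsilon_2^*$. Those statements follow by taking $\varepsilon_1^*=a^*=\eta^*$ and $\varepsilon_2^*=\eta^*a\varepsilon_1$. In particular, $a^*$ need not depend on $\varepsilon_1$. □

## IV. Stability and Convergence Analysis

We prove the two theorems together. The type of game matters only in Lemma 2.

*Step 0: Vector Form.* Stack the estimates $x_i$ into $x\in\mathbb R^{N^2}$. Let $B$ be the diagonal matrix with entries $b_{ij}$, in the same order, and set

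$$
H:=L\otimes I_N+B,\qquad Sg:=\mathbf 1_N\otimes g.
$$

Since $L\mathbf 1_N=0$, we have $HS=BS$. Thus (1) reads

$$
\dot{\hat u}=-F(x),\qquad \varepsilon_1\dot x=-H(x-Sy),\tag{6}
$$

where $F$ is defined by the second line of (1). The bound $|F_i(x)|\le\phi(|x_i|)$ shows that $F$ is continuous. Moreover,

$$
F(Sg)=\phi(|g|)\frac{g}{|g|}\qquad(g\ne0).\tag{7}
$$

The matrix $H$ is symmetric, and

$$
x^\top Hx=\sum_{\text{edges }\{i,l\}}|x_i-x_l|^2+\sum_i x_{ii}^2.
$$

By connectivity, this vanishes only if all the $x_i$ equal one vector whose entries are all zero. Hence the least eigenvalue $\lambda$ of $H$ is positive.

*Step 1: The Filter Tracks the Pseudo-Gradient.* Define the estimation error $e:=x-SG(\hat u)$.

**Lemma 1.** For every compact $K\subset\mathbb R^N\times\mathbb R^{N^2}$ there is a function $\omega\geq0$, with $\omega(\eta)\to0$ as $\eta\to0$, such that the following holds. If $\eta\le1$ and a solution satisfies $(\hat u,e)\in K$ on $[0,\tau]$, then

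$$
|e(t)|\le\exp(-\lambda t/\varepsilon_1)\,|e(0)|+\omega(\eta)\qquad(0\le t\le\tau).\tag{8}
$$

*Proof.* The symbols $O(\cdot)$ and $o(1)$ refer to $\eta\to0$. They are uniform over states in $K$, times and phases, and do not depend on $\tau$. By (6), $\dot{\hat u}=O(1)$. Put $A:=\operatorname{diag}(a_i)$ and

$$
h_i(v,s):=\frac{2}{a_i}J_i\big(v+Am(s)\big)\,m_i(s),
$$

so that $y(t)=h(\hat u(t),t/\varepsilon_2)$. Since $J_i$ is $\mathcal C^1$,

$$
h_i(v,s)=\frac{2}{a_i}\Big(J_i(v)+\sum_j a_j\,\partial_jJ_i(v)\,m_j(s)\Big)m_i(s)+o(1).
$$

By Assumption 2, the cosines $m_i$ have a common period, over which $m_i$ has mean $0$ and $m_im_j$ has mean $b_{ij}/2$. The mean of $h(v,\cdot)$ is therefore $\bar h(v)=G(v)+o(1)$. Define

$$
\Phi(v,s):=\int_0^s\big(h(v,s')-\bar h(v)\big)\,ds',\qquad z(t):=\frac{\varepsilon_2}{\varepsilon_1}\,\Phi\big(\hat u(t),t/\varepsilon_2\big).
$$

The function $\Phi$ is $\mathcal C^1$ and periodic in $s$. Since $h$ and $\partial_vh$ are $O(1/a)$, so are $\Phi$ and $\partial_v\Phi$. Thus $z(0)=0$ and $z=O(\eta)$. Using $\varepsilon_2/a\le\eta^2$, we also get

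$$
\varepsilon_1\dot z=y-\bar h(\hat u)+\varepsilon_2\,\partial_v\Phi\,\dot{\hat u}=y-G(\hat u)+o(1).
$$

On the other hand, (6) gives

$$
\varepsilon_1\dot e=-He+HS\big(y-G(\hat u)\big)-\varepsilon_1S\,\mathcal JG(\hat u)\,\dot{\hat u},
$$

and the last term is $O(\eta)$. Hence $\xi:=e-HSz$ satisfies

$$
\xi(0)=e(0),\qquad \xi=e+o(1),\qquad \varepsilon_1\dot\xi=-H\xi+o(1).
$$

Variation of constants yields $|\xi(t)|\le\exp(-\lambda t/\varepsilon_1)|e(0)|+o(1)/\lambda$, which proves (8). ∎

*Step 2: One Lyapunov Inequality for Both Classes of Games.*

**Lemma 2.** Under Assumptions 3 and 4, or under Assumption 5, there is a continuous function $W:\mathbb R^N\to\mathbb R_{\ge0}$ that vanishes at $u^*$, is $\mathcal C^1$ elsewhere, and satisfies

$$
\nabla W(v)^\top G(v)\ \ge\ |G(v)|\ \ge\ \kappa W(v)\ \ge\ \kappa|v-u^*|\qquad(v\ne u^*).\tag{9}
$$

*Proof.* For a strongly monotone game, take $W:=|G|/\kappa$. Since $G(u^*)=0$, Assumption 5 and the Cauchy–Schwarz inequality give the last inequality in (9). Differentiating the monotonicity inequality gives $g^\top\mathcal JG(v)g\ge\kappa|g|^2$ for all $g$. Therefore $\nabla W^\top G=G^\top(\mathcal JG)G/(\kappa|G|)\ge|G|$.

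For a potential game, take $W:=\sqrt{2(P-P(u^*))/\kappa}$. This is positive away from $u^*$, because every minimizer of $P$ is a zero of $G$. Assumption 4 says that $|G|\ge\kappa W$. Since $\nabla W=G/(\kappa W)$, we obtain $\nabla W^\top G\ge|G|$ and $|\nabla W|\ge1$ away from $u^*$.

For the last inequality in this case, fix $v$ and $c\in(0,1)$. The coercive function $w\mapsto W(w)+c|w-v|$ has a minimizer. At a minimizer other than $u^*$ we would have $|\nabla W|\le c<1$, so the minimizer is $u^*$. Comparing the values at $u^*$ and $v$ gives $c|u^*-v|\le W(v)$. Let $c\to1$. ∎

Combining (7) and (9), we obtain

$$
\nabla W(v)^\top F\big(SG(v)\big)\ge\phi\big(\kappa W(v)\big)\qquad(v\ne u^*).\tag{10}
$$

*Step 3: The Fixed-Time $\mathcal{KL}_{\mathcal T}$ Bound.* Let

$$
\Gamma(w):=\int_0^w\frac{ds}{\phi(\kappa s)},\qquad \overline W(r):=\max_{|v-u^*|\le r}W(v).
$$

The function $\Gamma$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,T^*)$. The function $\overline W$ is continuous and nondecreasing, with $\overline W(0)=0$. Hence

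$$
\beta(r,t):=\Gamma^{-1}\Big(\max\big\{\Gamma(\overline W(r))-t,\ 0\big\}\Big)
$$

belongs to $\mathcal{KL}_{\mathcal T}$ and vanishes for $t\ge T^*$. This is item 2 of the theorems. We also have

$$
\beta(r,0)=\overline W(r),\qquad \partial_t\beta=-\phi(\kappa\beta).\tag{11}
$$

The second identity holds even at the time when $\beta$ reaches zero, since $\phi(0)=0$.

*Step 4: Comparison Along the Original Dynamics.* Fix $\delta>\nu>0$ and put $\sigma:=\nu/3$. Choose $M$ so that $|e(0)|\le M-1$ for all the initial states in item 1. By (9), the set

$$
K:=\big\{(v,e):\ W(v)\le\overline W(\delta)+\nu,\ \ |e|\le M\big\}
$$

is compact. Both of its defining inequalities are strict at time zero.

On the compact set $K_\sigma:=\{(v,e)\in K:W(v)\ge\sigma\}$, consider the continuous function

$$
D(v,e):=\phi\big(\kappa(W(v)-\sigma)\big)-\nabla W(v)^\top F\big(SG(v)+e\big).
$$

Since $\phi$ is strictly increasing, (10) gives $D(v,0)<0$. By compactness, there are $C>0$ and $d\in(0,1)$ such that, on $K_\sigma$,

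$$
D\le C,\qquad\text{and}\qquad D\le0\ \text{ whenever }|e|\le d.\tag{12}
$$

Put $t_0:=\sigma/C$. None of these choices depends on $\varepsilon_1$, $a$ or $\varepsilon_2$. With $\omega$ given by Lemma 1 for $K$, choose $\eta^*\in(0,1]$ so that every $\eta<\eta^*$ satisfies

$$
M\exp(-\lambda t_0/\eta)+\omega(\eta)\le d,\qquad \sqrt N\,\eta\le\sigma.
$$

Let $\eta<\eta^*$, and take a maximal solution as in item 1. Consider any interval $[0,\tau]$ on which $(\hat u,e)\in K$. On this interval, Lemma 1 gives

$$
|e(t)|<M,\qquad\text{and}\qquad |e(t)|\le d\ \text{ whenever }t\ge t_0.\tag{13}
$$

Write $\beta_0(t):=\beta(|\hat u(0)-u^*|,t)$ and define the lag

$$
\Delta(t):=W(\hat u(t))-\beta_0(t).
$$

By (11), $\Delta(0)\le0$. At any time when $\Delta\ge\sigma$, we have $0\le\beta_0\le W(\hat u)-\sigma$. At such a time $(\hat u,e)\in K_\sigma$, and (6) and (11) give

$$
\dot\Delta=\phi(\kappa\beta_0)-\nabla W(\hat u)^\top F(x)\le D(\hat u,e).
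$$

By (12) and (13), the right-hand side is at most $C$ before $t_0$ and at most $0$ afterwards. If $\Delta(t)>\sigma$, integrating from the last earlier time at which $\Delta=\sigma$ gives $\Delta(t)\le\sigma+Ct_0=2\sigma$. Thus, throughout $[0,\tau]$,

$$
W(\hat u(t))\le\beta_0(t)+2\sigma<\overline W(\delta)+\nu.\tag{14}
$$

By (13) and (14), there is no first time at which an inequality defining $K$ becomes an equality. So $(\hat u,e)$ stays in $K$, the state $x=e+SG(\hat u)$ is bounded, and the solution is complete. Finally, (9) and (14) give, for all $t\ge0$,

$$
|u(t)-u^*|\le W(\hat u(t))+\sqrt N\,a\le\beta_0(t)+3\sigma.
$$

This is (5), and Theorems 1 and 2 are proved. ∎

## V. Numerical Results

Euler's beta integral evaluates (3) in closed form (see also [14]):

$$
T^*=\frac{\pi}{k\kappa\,(\alpha_1-\alpha_2)\,\sin\!\big(\pi\alpha_1/(\alpha_1-\alpha_2)\big)}.
$$

The simulations in [1] use $k=1$, $\kappa=4.35$, $q_1=3$ and $q_2=1.5$, so that $\alpha_1=1/2$ and $\alpha_2=-1$. For these values the formulas give

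$$
T^*\approx0.556,\qquad T_P^*\approx0.927,\qquad T_S^*\approx2.847.
$$

For the costs $J_i(u)=\kappa u_i^2/2$, we have $W(v)=|v|$ and equality throughout (9). The flow with exact estimates, $\dot v=-F(SG(v))$, then satisfies $|v(t)|=\beta(|v(0)|,t)$. So $T^*$ is the least upper bound on the settling times of that flow.

## VI. Conclusions

Both convergence theorems of [1] follow from the filter estimate (8), the inequalities (9), and a comparison with the scalar equation (11). The comparison gives boundedness, completeness and the fixed-time bound at once. It also yields a common settling time $T^*<\min\{T_P^*,T_S^*\}$ and a single smallness condition on $(\varepsilon_1,a,\varepsilon_2)$. As in [1], the result is semi-global and practical: the threshold $\eta^*$ depends on the game, the graph, the fixed design parameters and the pair $(\delta,\nu)$, and we have not computed it.
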